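# A Short Proof of Consistency for $K$-Nearest-Neighbor Local Sampling Based Conditional Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (NeurIPS 2023) test conditional independence (CI) by comparing a classifier-based estimate of conditional mutual information (CMI) with its values on locally resampled data. We give a short, self-contained proof of their theorem that this test is consistent. One second-moment computation shows that each of the four samples seen by the classifier obeys a law of large numbers, whose limit is an explicit mixture of the true law and its CI counterpart. Convexity then bounds the resampled statistic by a quarter of the true CMI, whichever classifier in the class is fitted. The proof needs no smoothness or tail assumptions and uses no earlier consistency theorem. It also yields their total variation approximation theorem without its regularity conditions. Their remaining claim, asymptotic control of the type I error, is false as stated, and we give a counterexample.

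## 1 Introduction

Given an i.i.d. sample of a triple $(X,Y,Z)$ with a density, a CI test decides between

$$H_0: X\perp\!\!\!\perp Y\mid Z\qquad\text{and}\qquad H_1: X\not\perp\!\!\!\perp Y\mid Z.$$

Li et al. [1] estimate the CMI with a classifier and calibrate the estimate by resampling $X$ among nearest neighbors in $Z$. Their Theorem 4 states that the power of this test tends to one under $H_1$. We take it as the main theorem, since it is the guarantee that distinguishes [1] from its predecessor [2].

The published proof combines a convergence rate for nearest-neighbor sampling [3, Theorem 1], a consistency theorem for classifier-based divergence estimation [4, Theorem 1], and a perturbation bound for the Kullback–Leibler (KL) divergence. It then applies the same results to the resampled data to argue that the resampled statistic tends to zero. This treats the resampled points as i.i.d. and conditionally independent, and they are neither.

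In this article we observe that the resampled statistic only has to stay below the observed one. An upper bound for it requires no analysis of training, and a single law of large numbers handles both statistics. Beyond elementary probability, we use Lebesgue's differentiation theorem and two textbook inequalities for the KL divergence.

## 2 Related Work

### 2.1 CMI estimation

The classifier-based estimator is due to Mukherjee et al. [4], who analyze cross-entropy minimization on i.i.d. samples. The 1-nearest-neighbor construction of the negative class is due to Sen et al. [3], whose rate assumes smoothness of $p(z)$ and $p(y|z)$. The closest earlier result to our Lemma 3 is Theorem 1 of Molavipour et al. [5], a concentration bound for nearest-neighbor recombined samples. It uses a cone covering and a growing number of neighbors, whereas here the number is fixed and two resampling steps are composed.

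We keep the standard finite-net treatment of empirical risk minimization, as in [4, 5]. Our inequality (5) combines the variational bound of Nguyen et al. [6] with the relation between classification regret and density-ratio error studied by Menon and Ong [7].

### 2.2 CI testing

The test of [1] adapts the conditional randomization test [8] and is close to Runge's local permutation test [9]. Berrett et al. [10] bound the excess type I error of conditional randomization tests by a total variation distance.

Our Lemma 1 is classical in substance. It goes back to Stone [11], and the use of Lebesgue differentiation for such statements goes back to Devroye [12]. Azadkia and Chatterjee [13, Lemma 11.7] use a version of it to measure conditional dependence. We include a proof. The final application of Markov's inequality follows [1]. Our contribution is the identification of the four mixture limits and the convexity argument based on them.

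## 3 $K$-Nearest-Neighbor Local Sampling Based CI Testing

This section restates Algorithms 1–3 of [1]. Let $f$ be the Lebesgue density of $(X,Y,Z)$ and put $g(x,y,z)=p(x,z)p(y|z)$. The CMI is $I=D_{KL}(f\|g)$, which is positive under $H_1$. The data are $n$ i.i.d. triples $(X_i,Y_i,Z_i)$. Almost surely, there are no ties among the distances between the $Z_i$.

### 3.1 Classifier-based CMI estimator

Split the indices into halves $V_1$ and $V_2$. For $i\in V_2$, let $N_i$ be the index in $V_1$ whose $Z$-value is closest to $Z_i$. Give label 1 to $(X_i,Y_i,Z_i)$ and label 0 to $(X_i,Y_{N_i},Z_i)$. Divide each class into training and test parts in the ratio $2:1$. All splits follow a fixed, possibly randomized, rule that ignores the data.

A classifier $\gamma$ is fitted to the training parts. With the *score* $s=\log\{\gamma/(1-\gamma)\}$, the estimator is

$$T=\operatorname{avg}_1(s)-\log\operatorname{avg}_0(e^s),$$

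where $\operatorname{avg}_l$ is the average over the test points with label $l$.

### 3.2 The CI testing procedure

Let $M_i$ index the sample points in the closed ball around $Z_i$ that reaches its $k$-th nearest neighbor. This set contains $i$. Its size $m$ is $k+1$, or $k$ if a point counts as its own first neighbor. We allow any fixed $m\ge2$, since for $m=1$ nothing is resampled.

Draw $J_i$ uniformly from $M_i$, independently over $i$, and compute the estimator from the data $(X_{J_i},Y_i,Z_i)$. Doing this $B_n$ times gives $T^{(1)},\dots,T^{(B_n)}$ and the $p$-value

$$\mathsf p=\frac{1+\sum_{b=1}^{B_n}\mathbf 1(T^{(b)}\ge T)}{1+B_n}.$$

## 4 Theoretical Results

Complete proofs are in the Supplementary Materials. We need only one fact about nearest neighbors.

**Lemma 1.** *Let $Z,Z_1,\dots,Z_n$ be i.i.d. with a density. Fix $k$ and a countable Borel partition of $\mathbb R^{d_z}$. With probability tending to one, the $k$ nearest neighbors $Z_n^{(1)},\dots,Z_n^{(k)}$ of $Z$ lie in the same cell as $Z$.*

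Choosing cells on which the conditional law is nearly constant gives Theorem 2 of [1], without its Assumptions 1 and 2.

**Theorem 2.** *For every density $f$, $\ \max_{l\le k}d_{TV}\{p(x|Z),\,p(x|Z_n^{(l)})\}=o_p(1)$.*

Every point shown to the classifier has the form $W_i=(X_{a_i},Y_{b_i},Z_i)$ with $i\in V_2$. It resembles a draw from $f$ when $a_i=b_i$ and a draw from $g$ otherwise. There are four cases, listed with the limiting probability $w$ that $a_i=b_i$.

| Sample | $(a_i,b_i)$ | $w$ |
|---|---|---|
| observed, label 1 | $(i,i)$ | $1$ |
| observed, label 0 | $(i,N_i)$ | $0$ |
| resampled, label 1 | $(J_i,i)$ | $u:=1/m$ |
| resampled, label 0 | $(J_i,N_i)$ | $v:=(1-2^{1-m})/m$ |

**Lemma 3.** *Fix a row of the table, let $q_w=wf+(1-w)g$, and let $A\subset V_2$ be a training or test index set. For every density $f$ and every bounded measurable $h$,*

$$\frac1{|A|}\sum_{i\in A}h(W_i)\longrightarrow E_{q_w}h\qquad\text{in }L^2.$$

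To state the main theorem, define the cross-entropy risk and its pointwise minimizer by

$$R(s)=E_f\log(1+e^{-s})+E_g\log(1+e^{s}),\qquad s^*=\log(f/g),$$

and fix $\tau\in(0,1/2]$.

**Condition (C1) (Overlap).** $\tau(f+g)\le f\le(1-\tau)(f+g)$ almost everywhere.

**Condition (C2) (Classifier class).** The classifiers $\gamma_\theta$, with scores $s_\theta$, are indexed by a compact subset $\Theta$ of a Euclidean space. They take values in $[\tau,1-\tau]$ and satisfy $\|\gamma_\theta-\gamma_{\theta'}\|_\infty\le L\|\theta-\theta'\|_2$.

**Condition (C3) (Training).** On the observed data, the fitted classifier minimizes the training cross-entropy up to $o_p(1)$. The approximation error $\eta=\inf_\theta R(s_\theta)-R(s^*)$ is less than $3\tau I/4$.

**Theorem 4.** *Under $H_1$ and (C1)–(C3),*

$$T^{(b)}\le I/4+o_p(1)\qquad\text{and}\qquad T\ge I-\eta/\tau-o_p(1).$$

*Consequently, $P(\mathsf p\le\alpha)\to1$ for every $\alpha\in(0,1)$ and every sequence $B_n$ with $\alpha(B_n+1)\ge1$ for large $n$. In particular, this holds when $B_n\to\infty$.*

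**Remark 1.** *Theorem 4 contains Theorem 4 of [1]. Condition (C1) follows from (A1)–(A3) of [1], as checked in Section A.5, and (C2) is contained in their (A3)–(A4). Their Assumptions 1, 2 and (A5) are not needed.*

**Remark 2.** *Condition (C3) spells out a hypothesis that [1] imports with [4, Theorem 1]. There the classifier minimizes the training cross-entropy, and its class is taken large enough to make the approximation error arbitrarily small. Some such hypothesis is necessary, because the constant classifier $1/2$ satisfies (C2) and gives $\mathsf p=1$. Our bound on $T^{(b)}$ does not use (C3). The power conclusion therefore also holds for any other training rule that makes $T$ consistent, which is the property [1] draws from [4].*

The type I error claim of [1] places no restriction on the classifier. It fails even for approximate cross-entropy minimizers.

**Proposition 5.** *Let $X,Y,Z$ be independent standard normal variables, so that $H_0$ and Assumptions 1 and 2 of [1] hold. There are a class satisfying (C2) and a rule minimizing the training cross-entropy up to $o_p(1)$ for which $P(\mathsf p\le\alpha)\to1$ whenever $\alpha(B_n+1)\ge1$.*

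**Remark 3.** *This contradicts the conclusion $P(\mathsf p\le\alpha\mid H_0)\le\alpha+o(1)$ of [1]. Their Theorem 3 bounds the excess error by $d_{TV}\{p(\cdot|\mathbf Z),\widehat p(\cdot|\mathbf Z)\}$. If $\widehat p(\cdot|\mathbf Z)$ is the product of the one-point laws, as in [2], this distance is zero in our example and the bound is false. If it is the joint law of the resampled vector, repeated values make the distance tend to one and the bound is uninformative. The bound is valid for copies drawn independently of the observed $X_i$ and $Y_i$ given $\mathbf Z$ [10, Theorem 4]. Our training rule is artificial and says nothing about the error rates observed with XGBoost in [1].*

## 5 Conclusion

Consistency of the local sampling test follows from one law of large numbers and the convexity of the KL divergence. The argument accounts for the dependence that resampling creates and requires no smoothness. A type I error guarantee would need further restrictions on the classifier or a different sampler.

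# Supplementary Materials

## A Theoretical results

We use three standard facts.

- **Lebesgue differentiation.** For almost every $z$, the average of an integrable function over the ball $B(z,r)$ tends to its value at $z$ as $r\to0$.
- **The Donsker–Varadhan inequality.** For densities $q,q'$ and bounded $s$, we have $E_qs-\log E_{q'}e^s\le D_{KL}(q\|q')$.
- **Joint convexity.** $D_{KL}(q\|q')$ is convex in the pair $(q,q')$.

### A.1 Proof of Lemma 1

*Proof.* Let $\mu$ be the law of $Z$ and $C(z)$ the cell containing $z$. Apply Lebesgue differentiation to the density of $Z$ and to its restriction to each cell. For $\mu$-almost every $z$, all balls around $z$ have positive mass and

$$\mu\{B(z,r)\setminus C(z)\}\,/\,\mu\{B(z,r)\}\to0\qquad(r\to0).$$

Fix such a $z$ and $t>0$. For $n>t$, take a ball $S_n$ centered at $z$ with $\mu(S_n)=t/n$. Its radius tends to zero. The $k$ nearest neighbors of $z$ lie in $C(z)$ if $S_n$ contains at least $k$ sample points and $S_n\setminus C(z)$ contains none. This fails with probability at most

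$$P\{\operatorname{Bin}(n,t/n)<k\}+n\mu\{S_n\setminus C(z)\}\longrightarrow P\{\operatorname{Poisson}(t)<k\}.$$

Let $t\to\infty$, and then integrate over $z$ by dominated convergence. ∎

### A.2 Proof of Theorem 2

Write $f_z=p(x,y|z)$ and $g_z=p(x|z)p(y|z)$. Call a countable Borel partition of $\mathbb R^{d_z}$ an *$\varepsilon$-partition* if every cell has probability at most $\varepsilon$, and $\|f_z-f_{z'}\|_1\le\varepsilon$ whenever $z,z'$ share a cell. The same bound then holds for the marginals of $f_z$ and $f_{z'}$.

Such partitions exist. Take a dense sequence in $L^1$ and group the points $z$ by the first term within $\varepsilon/2$ of $f_z$. Then intersect these groups with a sufficiently fine grid of cubes.

*Proof.* Apply Lemma 1 to an $\varepsilon$-partition. With probability tending to one, all $k$ distances in the theorem are at most $\varepsilon$. ∎

### A.3 Proof of Lemma 3

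*Proof.* Condition on the splits. After centering and scaling, assume $E_{q_w}h=0$ and $|h|\le1$. The $W_i$, $i\in V_2$, are exchangeable and $|A|\to\infty$. It therefore suffices to show that $E\,h(W_i)h(W_j)\to0$ for $i\ne j$. Put

$$e_i=\mathbf 1(a_i=b_i),\qquad H(z,e)=\iint h(x,y,z)\,\{ef_z+(1-e)g_z\}\,dx\,dy.$$

Take an $\varepsilon$-partition. Let $G$ be the event that the $Z$-values indexed by $M_i\cup\{N_i\}$ all lie in one cell and those indexed by $M_j\cup\{N_j\}$ all lie in a different cell. The points $Z_i,Z_j$ share a cell with probability at most $\varepsilon$. Lemma 1, applied to the other $n-1$ points and to $V_1$, thus gives $P(G^c)\le\varepsilon+o(1)$.

Given all the $Z_l$ and $J_l$, the pairs $(X_l,Y_l)$ are independent with densities $f_{Z_l}$. On $G$, the points $W_i$ and $W_j$ use disjoint sets of these pairs, so they are conditionally independent. The conditional density of $(X_{a_i},Y_{b_i})$ is $f_{Z_{a_i}}$ if $e_i=1$ and $p(x|Z_{a_i})p(y|Z_{b_i})$ if $e_i=0$. On $G$, it is within $2\varepsilon$ in $L^1$ of $f_{Z_i}$ or $g_{Z_i}$, respectively. The same holds for $j$. Hence

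$$\big|E\,h(W_i)h(W_j)-E\,H(Z_i,e_i)H(Z_j,e_j)\big|\le4\varepsilon+2P(G^c).\tag{1}$$

Since $\varepsilon$ is arbitrary, the left side of (1) tends to zero. So does $P(M_i\cap M_j\ne\emptyset)$, which is at most $P(G^c)$.

It remains to check that, given $(Z_i,Z_j)$, the indicators $e_i,e_j$ are asymptotically independent Bernoulli$(w)$ variables. This will give

$$E\,H(Z_i,e_i)H(Z_j,e_j)\to\{E\,H(Z,w)\}^2=(E_{q_w}h)^2=0.$$

In the first three rows, the indicators have exactly this law.

In the last row, they are independent given all the $Z_l$. The probability that $e_i=1$ is then $1/m$ if $M_i$ meets $V_1$, and zero otherwise. Now condition only on $Z_i$, $Z_j$ and the *unordered* set of the other $Z$-values. This determines whether $M_i\cap M_j=\emptyset$, while the other $n-2$ indices are assigned to those values uniformly at random. When $M_i\cap M_j=\emptyset$, the indices of the $2(m-1)$ neighbors are thus drawn without replacement from a pool whose proportion in $V_1$ tends to $1/2$. In the limit, $M_i$ and $M_j$ meet $V_1$ independently, each with probability $1-2^{1-m}$. This gives $w=v$. ∎

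### A.4 Proof of Theorem 4

*Proof.* By (C2), the functions $s_\theta$, $e^{s_\theta}$ and $\log(1+e^{\pm s_\theta})$ are uniformly bounded, and Lipschitz in $\theta$ for the supremum norm. Applying Lemma 3 on arbitrarily fine finite nets of $\Theta$ shows that their sample averages converge in probability uniformly in $\theta$. We may therefore evaluate them at any data-dependent $\theta$. The averages of $e^{s_\theta}$ are at least $\tau$, so their logarithms converge uniformly too.

**The resampled statistic.** Whatever score $\tilde s$ is fitted, the Donsker–Varadhan inequality gives

$$T^{(b)}=E_{q_u}\tilde s-\log E_{q_v}e^{\tilde s}+o_p(1)\le D_{KL}(q_u\|q_v)+o_p(1).\tag{2}$$

The two mixtures differ in only one component:

$$q_u=vf+(u-v)f+(1-u)g,\qquad q_v=vf+(u-v)g+(1-u)g.$$

By joint convexity,

$$D_{KL}(q_u\|q_v)\le(u-v)I=\frac{I}{m\,2^{m-1}}\le\frac I4.\tag{3}$$

**The observed statistic.** Put $D(s)=E_fs-\log E_ge^s$ and let $\hat s$ be the fitted score. Uniform convergence on the test and training parts, together with (C3), gives

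$$T=D(\hat s)+o_p(1),\qquad R(\hat s)-R(s^*)\le\eta+o_p(1).\tag{4}$$

For every score $s$ in the class, with $\omega=(x,y,z)$ ranging over $\{f+g>0\}$,

$$I-D(s)\le\int\!\!\int_{s^*}^{s}(ge^t-f)\,dt\,d\omega\le\frac1\tau\int\!\!\int_{s^*}^{s}\frac{ge^t-f}{1+e^t}\,dt\,d\omega=\frac{R(s)-R(s^*)}{\tau}.\tag{5}$$

The first inequality uses $\log x\le x-1$, $E_fs^*=I$ and $E_ge^{s^*}=1$. For the second, $ge^t-f$ has the sign of $t-s^*$, and (C1) and (C2) give $1+e^t\le1/\tau$ for $t$ between $s^*$ and $s$. The equality holds because $(ge^t-f)/(1+e^t)$ is the derivative in $t$ of $f\log(1+e^{-t})+g\log(1+e^t)$. By (4) and (5), $T\ge I-\eta/\tau-o_p(1)$.

**The $p$-value.** By (C3), $I-\eta/\tau>I/4$, so $P(T^{(1)}\ge T)\to0$. Let $c=\alpha(B_n+1)\ge1$. The event $\mathsf p>\alpha$ requires $T^{(b)}\ge T$ for at least $\lfloor c\rfloor\ge c/2$ values of $b$. Markov's inequality gives

$$P(\mathsf p>\alpha)\le\frac2\alpha\,P(T^{(1)}\ge T),\tag{6}$$

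which tends to zero. ∎

### A.5 Comparison with the setting of [1]

**The overlap condition.** Let $\phi_n$ be the density of $(X_i,Y_{N_i},Z_i)$. Assumptions (A1)–(A3) of [1] say that $f$ and $\phi_n$ are supported on a common compact set, that both lie between positive constants $c_1\le c_2$ there, and that $\tau\le c_1/(c_1+c_2)$. Hence

$$\tau(f+\phi_n)\le f\le(1-\tau)(f+\phi_n).$$

Integrate over a Borel set $S$. Taking expectations in Lemma 3 with $h=\mathbf 1_S$ gives $\int_S\phi_n\to\int_Sg$. Since $S$ is arbitrary, (C1) follows.

**Excluding a point from its own neighborhood.** Algorithm 3 of [1] allows $J_i=i$, but the discussion in their Section 4 suggests drawing $J_i$ from the $k\ge1$ other neighbors. Theorem 4 holds for this variant too. The proof of Lemma 3 gives $u=0$ and $v=(1-2^{-k})/k\le1/2$, and only (3) needs replacing.

With $r=f/g$, the quantities $D_{KL}(g\|q_v)$ and $I/4$ are the $g$-expectations of

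$$v(r-1)-\log(1-v+vr)\qquad\text{and}\qquad(r\log r-r+1)/4.$$

Both functions vanish with their first derivatives at $r=1$. Their second derivatives satisfy

$$\frac{v^2}{(1-v+vr)^2}\le\frac{v}{4(1-v)r}\le\frac1{4r}.$$

Thus $D_{KL}(g\|q_v)\le I/4$.

### A.6 Proof of Proposition 5

*Proof.* Use the scores $s_\theta=\theta\operatorname{sign}(z)$ with $|\theta|\le1$. Choose $\theta=0$ if the label-1 training points have distinct $x$-values, and $\theta=n^{-1/4}$ otherwise. Here $f=g$, so on both observed and resampled data the training loss converges uniformly to

$$R(s_\theta)=\log(1+e^{\theta})+\log(1+e^{-\theta}).$$

This is minimized at $\theta=0$, so the rule minimizes the training loss up to $o_p(1)$. The observed $x$-values are distinct, so $T=0$ almost surely.

We next show that the resampled training points contain a repeated $x$-value with probability tending to one. Let $A$ be the label-1 training index set, so that $|A|/n\to1/3$. Sort the $Z$-values into consecutive triples. Pair the middle point $i$ of each triple with its nearest neighbor $j$, which is in the same triple. This gives $\lfloor n/3\rfloor$ disjoint pairs, each with $j\in M_i\cap M_j$.

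Given the sorted values, their indices form a uniform random permutation. The event $\{i,j\in A,\ J_i=J_j=j\}$ therefore has probability tending to $1/(9m^2)$. For two different pairs, the joint probability tends to the square of this number. Neither probability depends on which pairs are chosen. By Chebyshev's inequality, the event occurs for some pair with probability tending to one, and then the value $X_j$ is repeated.

In that case $\theta=n^{-1/4}$. The test averages $\sigma_l=\operatorname{avg}_l(\operatorname{sign}z)$ are $O_p(n^{-1/2})$, so

$$T^{(1)}=\theta\sigma_1-\log(\cosh\theta+\sigma_0\sinh\theta)=-\tfrac12n^{-1/2}+O_p(n^{-3/4}).$$

Hence $P(T^{(1)}\ge T)\to0$, and (6) gives $P(\mathsf p\le\alpha)\to1$. ∎
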